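# Exact Coordinate Descent for Weighted Least Absolute Deviations Estimation in the Accelerated Failure Time Model

Claude

*Autonomous unpublished manuscript*

**Abstract** Coordinate descent can stall at a non-optimal point of a least absolute deviation criterion, so the criterion is often smoothed first. We ask whether this is statistically necessary for the Kaplan–Meier weighted criterion with $n$ observations and $d$ covariates. For the uncensored, unpenalized problem with standard Gaussian covariates, independent errors and polynomially growing $d$, we locate the farthest stalling point with its exact constant. Its distance from the minimizer is of order $d^{3/2}/n$ when this is small, and it diverges at $d=n^{2/3}$. We then prove that the algorithm avoids such points. Suppose that the covariates are well-conditioned Gaussian, or independent and sub-Gaussian with bounded densities, and that the possibly heteroscedastic errors have regular positive densities. Started at a fixed point within bounded distance of the true parameter, unmodified cyclic coordinate descent on the unpenalized criterion comes within $O(B^2d\log^{10}n/n)$ of the minimizer in polylogarithmically many sweeps, provided that this bound tends to zero. Here $B$ bounds the inverse censoring probabilities. With polynomially small random perturbations, the result extends to bounded adaptive penalty weights. Given an accurate pilot estimator and a minimal signal condition, it also yields an oracle property for $d>n$.

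**Keywords** Coordinate descent, heteroscedastic errors, Kaplan–Meier estimator, least absolute deviation, oracle property, time reversal

**MR(2010) Subject Classification** 62N01, 62J07, 62F12, 90C25

## 1 Introduction

Coordinate descent is a standard way to compute penalized regression estimators. Its usual justification requires the nonsmooth part of the objective function to be separable (Tseng [19]). The least absolute deviation (LAD) loss is not separable. Each coordinate update is just a weighted median, but the iteration may stop at a point that is optimal along every axis and is not a minimizer (Li and Arce [11]; Friedman et al. [6]; Wu and Lange [22]).

This difficulty arises in the accelerated failure time (AFT) model. Huang et al. [7] studied the Kaplan–Meier weighted LAD (WLAD) estimator. Wang et al. [21] added adaptive weights derived from a nonconvex penalty and proved the oracle property of the resulting APWLAD estimator for fixed dimension. For many covariates, they replace the loss by a quadratic approximation before applying coordinate descent. This suggests a question. If coordinate descent is applied to their criterion itself, how good an estimator is the point at which it ends?

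Earlier work mostly avoids or assumes away the stalling points. Yi and Huang [23] and Tan et al. [18] smooth the loss. Peng and Wang [17] use exact coordinate updates for nonconvex penalized quantile regression. Kim and Basu [8] add random perturbations to exact updates and report good numerical results. Naik and Kundu [16] prove optimality of cluster points under a regularity hypothesis on the objective function. Loh and Wainwright [13] bound the statistical error of all stationary points, and Lee et al. [10] show that randomly started methods avoid strict saddle points, but both results concern smooth losses. We know of no earlier bound on the statistical accuracy of exact coordinate descent for LAD in growing dimension.

This paper makes two contributions. First, we show that stalling points can be statistically bad. In the uncensored, unpenalized model with standard Gaussian covariates and independent errors, some lie outside the usual error radius $\sqrt{d/n}$ when $d\gg n^{1/2}$, and some are inconsistent when $d$ is of order $n^{2/3}$. No theory that treats all stalling points alike can go beyond these limits.

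Second, we show that the algorithm does go beyond them. Under the design, error and starting conditions of Section 3, and with bounded censoring weights, it ends within $d/n$ of the minimizer, up to logarithms. This is negligible relative to $\sqrt{d/n}$ for $d\le n^{\gamma}$ with any $\gamma<1$. The unpenalized algorithm needs no modification. With penalties we use small perturbations, in the spirit of [8]. The main step is to analyze a sweep both forwards and backwards in time.

Section 2 describes the criterion and the algorithm, and Section 3 states the results. Section 4 discusses computation, Section 5 gives examples, and Section 6 records the limitations. All proofs are in the Appendix.

## 2 Method

Consider the model
$$T=\beta_0^\top X+\varepsilon,\tag{2.1}$$
where $T$ is a transformed failure time and $X\in\mathbb R^d$. Let $C$ be the censoring time. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The observation with the $i$th smallest $Y$ has Kaplan–Meier weight
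$$w_{(i)}=\frac{\delta_{(i)}}{n-i+1}\prod_{l<i}\Big(\frac{n-l}{n-l+1}\Big)^{\delta_{(l)}}.$$
Write $w_i$ for the weights in the original order and put $r_i(b)=T_i-b^\top X_i$. Censored observations have weight zero, so the criteria of [7] and [21] are
$$L_n(b)=\sum_{i=1}^n w_i|r_i(b)|,\qquad Q_n(b)=L_n(b)+\sum_{j=1}^d\ell_j|b_j|.\tag{2.2}$$
Let $\hat\beta$ be any minimizer of $Q_n$.

The numbers $\ell_j\ge0$ may depend on the data in any way. The APWLAD choice is $\ell_j=p'_\lambda(|\tilde\beta_j|)$ for a pilot estimator $\tilde\beta$, where, for a constant $a>0$,
$$p'_\lambda(t)\ge\lambda-t/a\quad(0\le t<a\lambda),\qquad p'_\lambda(t)=0\quad(t\ge a\lambda).\tag{2.3}$$
This covers the SCAD (Fan and Li [4]) and the MCP (Zhang [24]).

A *sweep* from $b$ to $b'$ minimizes $Q_n$ exactly over the coordinates $1,\dots,d$ in turn, taking the smallest minimizer in case of ties. It visits the points
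$$b^j=(b_1',\dots,b_j',b_{j+1},\dots,b_d)^\top,\qquad j=0,\dots,d.$$
Let $b^{(m)}$ be the result of $m$ sweeps started at $b^{(0)}$. A *stalling point* is a point that minimizes $Q_n$ along each of the $d$ coordinate lines through it. To *perturb* a point is to add an independent vector that is uniform on $[-n^{-A},n^{-A}]^d$, where $A\ge4$ is any fixed number.

## 3 Asymptotic Properties

The dimension, the parameter and the distributions may vary with $n$. The constants $K\ge1$ and $f_M$ below do not. Vector norms are Euclidean and matrix norms are operator norms, unless indicated otherwise.

(C1) Either $X\sim N(0,\Sigma)$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$, or the coordinates of $X$ are independent, with mean zero, variance one, densities bounded by $K$, and moment generating functions bounded by $e^{Kt^2/2}$.

(C2) Given $X=x$, the error has median zero and a density $f(\cdot|x)$ of total variation at most $K$. For every $M$, $f(e|x)\ge f_M>0$ whenever $|e|\le M$.

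(C3) $C$ is independent of $(X,T)$ and has a continuous survival function $\bar G$. The number $B=B_n\ge1$ satisfies $n\Pr\{\bar G(T)<1/B\}\to0$.

(C4) With probability tending to one, $\max_j\ell_j\le K$, $\|b^{(0)}-\beta_0\|\le K$ and $\sum_j\ell_j|b_j^{(0)}|\le K$.

(C5) $d\ge2$ and $\alpha_n:=B^2d\log^{10}n/n\to0$.

The errors may be heteroscedastic and need have no moments. We allow $C=\infty$, and $B=1$ in the absence of censoring. The start $b^{(0)}=0$ satisfies (C4) when $\|\beta_0\|$ and the $\ell_j$ are bounded.

Let $\rho_n$ be the supremum of $\|b-\hat\beta\|$ over all stalling points $b$.

**Theorem 3.1** (Farthest stalling point)

(1) *Under Conditions* (C1)–(C5), *if $Bd^{3/2}/n\to0$, then $\rho_n=O_P(Bd^{3/2}/n+\alpha_n)$.*

(2) *Suppose that there is no censoring and no penalty, that $X\sim N(0,I_d)$, and that $n^{c}\le d\le n^{1-c}$ for some $c>0$. Let $\varepsilon$ be independent of $X$, with a fixed density that satisfies* (C2) *and is continuous at zero. Put $\chi(x)=E\exp\{-\varepsilon^2/(2x^2)\}$, which increases from $\chi(0)=0$ to $\chi(\infty)=1$. Then*
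$$\chi(\rho_n)=\{1+o_P(1)\}\min(1,\,d^{3/2}/n).$$

In part (2), $\rho_n$ is asymptotic to $d^{3/2}/\{\sqrt{2\pi}f(0)n\}$ when $d=o(n^{2/3})$, and $\rho_n\to\infty$ when $d\ge n^{2/3}$. The reason is that up to $d$ residuals can vanish together, and each coordinate may use a different subgradient of these residuals.

The next lemma shows that a sweep with a slightly random start cannot exploit this freedom. Define
$$L(b)=E(|T-b^\top X|-|\varepsilon|),\qquad \Psi(b)=-\sum_iw_iX_i\,\mathrm{sgn}\,r_i(b),\qquad e(b)=\Psi(b)-\nabla L(b),$$
with $\mathrm{sgn}\,0=0$. Put
$$u=d\log^5n,\qquad \eta=B^2d\log^8n/n,\qquad \mathcal B=\{b:\|b-\beta_0\|\le R\},$$
where $R$ is any fixed radius.

**Lemma 3.2** (One sweep) *Under Conditions* (C1)–(C3) *and* (C5), *there are events $\Omega_n$, determined by the sample, with $\Pr(\Omega_n)\to1$ and the following property. Suppose that on $\Omega_n$ the coordinates $(b_2,\dots,b_d)$ of the start of a sweep have a conditional density, given the sample, bounded by $e^{u/2}$. Then, for large $n$, outside an event of probability at most $e^{-u/3}$,*
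$$\sum_{j=1}^d\{e_j(b^j)-e_j(b')\}^2\le\eta\,(\|b'-b\|+\eta)\tag{3.1}$$
*whenever $\Omega_n$ occurs and $b^0,\dots,b^d\in\mathcal B$.*

The $d$ terms in (3.1) are evaluated at different points. Bounding each of them by the usual uniform inequality would lose a factor $d$. Avoiding this loss gives the main result. Let $m_n=\lceil\log^{7/2}n\rceil$.

**Theorem 3.3** (Accuracy of coordinate descent) *Assume Conditions* (C1)–(C5) *and one of the following.*

(1) *There is no penalty, $b^{(0)}$ is nonrandom, and nothing is perturbed.*

(2) *There is no penalty, and $b^{(0)}$, which may depend on the data, is perturbed once.*

(3) *The penalty weights are arbitrary subject to* (C4), *and the current point is perturbed before each of the first $m_n$ sweeps.*

*Then there is a constant $c$ such that, with probability tending to one, for all $m\ge m_n$,*
$$\|b^{(m)}-\hat\beta\|\le c\,\alpha_n,\qquad Q_n(b^{(m)})-Q_n(\hat\beta)\le c\,\alpha_n^2.$$

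Part (2) applies even when $b^{(0)}$ is a distant stalling point from Theorem 3.1, as long as it satisfies (C4). Such points are therefore unstable: one perturbation of size $n^{-100}$ is enough to leave them.

For the last result, $d$ is unrestricted. Let $S$ be the support of $\beta_0$, let $s=|S|$, and let $\hat\beta^{\,o}$ minimize $L_n$ over vectors supported on $S$.

**Theorem 3.4** (Oracle property) *Let Conditions* (C1)–(C3) *and* (C5) *hold for $(X_S,T,C)$, with $s$ in place of $d$, so that $\alpha_n=B^2s\log^{10}n/n$. Suppose that each inactive covariate equals $\vartheta_j^\top X_S+\xi_j$, where $\|\vartheta_j\|\le K$ and $E(e^{t\xi_j}\mid X_S,T,C)\le e^{Kt^2/2}$ for all $t$. Use the APWLAD weights with a penalty satisfying* (2.3), *and assume that $\lambda\to0$ and*
$$\sqrt{\alpha_n}+B\sqrt{\log d/n}=o(\lambda),\qquad\|\tilde\beta-\beta_0\|=o_P(\lambda),\qquad\min_{j\in S}|\beta_{0j}|\ge2a\lambda.$$
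*Start from the vector with coordinates $\tilde\beta_jI(|\tilde\beta_j|\ge a\lambda)$, and perturb its nonzero coordinates once. Then, with probability tending to one, $\hat\beta^{\,o}$ minimizes $Q_n$ and the following hold.*

(1) *Sparsity*: *every $b^{(m)}$ has support exactly $S$.*

(2) *Oracle accuracy*: *$\|b^{(m)}-\hat\beta^{\,o}\|\le c\,\alpha_n$ for all $m\ge m_n$.*

The assumptions on the pilot and the signal are of the type used by Fan et al. [5], who solve the weighted problem exactly. Theorem 3.4 concerns the coordinate descent iterates themselves.

## 4 Computation

*Algorithm.* The new value of $b_j$ is a weighted median of $n+1$ numbers. These are $b_j+r_i(b)/X_{ij}$, with weights $w_i|X_{ij}|$, and $0$, with weight $\ell_j$. The residuals are then updated. No step size, bandwidth or matrix inversion is needed.

*Number of sweeps.* A weighted median can be found in linear time, so a sweep takes $O(nd)$ arithmetic operations. Under the assumptions of Theorem 3.3 or 3.4, the stated accuracy is reached after $O(nd\log^{7/2}n)$ operations, and further sweeps preserve it.

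## 5 Examples

The following are consequences of the theorems, not simulations.

**Example 5.1** Take standard normal covariates and errors, bounded $\|\beta_0\|$, no censoring and no penalty. Then $\chi(x)=x/\sqrt{1+x^2}$. If $d^{3/2}/n\to\theta\in(0,1)$, then $\rho_n\to\theta/\sqrt{1-\theta^2}$ in probability. Table 1 compares the farthest stalling point with the algorithm started at zero when $d=\lceil n^\gamma\rceil$.

| Range of $\gamma$ | Farthest stalling point | Coordinate descent |
|---|---|---|
| $0<\gamma<1/2$ | $o_P(\sqrt{d/n})$ | $o_P(\sqrt{d/n})$ |
| $1/2<\gamma<2/3$ | tends to zero, but $\gg\sqrt{d/n}$ | $o_P(\sqrt{d/n})$ |
| $2/3\le\gamma<1$ | tends to infinity | $o_P(\sqrt{d/n})$ |

Table 1 Distance from the global minimizer in Example 5.1

**Example 5.2** If $\bar G$ is bounded away from zero, then $B$ is a constant for any error law, including the Cauchy. If $X$ and $\varepsilon$ are as in Example 5.1, $\|\beta_0\|$ is bounded and $C$ is logistic, we may take $B=\exp(c\sqrt{\log n})$. In both cases the last column of Table 1 remains valid.

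## 6 Remark

Under the conditions above, smoothing is not needed for the statistical accuracy of coordinate descent, although the criterion can have very poor stalling points. The powers of $\log n$ are not optimized, so the comparison is asymptotic, and exact arithmetic is assumed. We do not prove that $d/n$ is a lower bound for the algorithm, or that the perturbations can be dropped in the penalized case. For $d>n$ we need an accurate pilot, which the marginal estimates of [21] need not provide. Like the theory in [21], ours excludes a bounded censoring time combined with an unbounded failure time of fixed distribution.

## References

[1] Andersen, P. K., Borgan, Ø., Gill, R. D., Keiding, N.: Statistical Models Based on Counting Processes, Springer, New York, 1993

[2] Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities, Oxford University Press, Oxford, 2013

[3] Dwork, C., Feldman, V., Hardt, M., et al.: Generalization in adaptive data analysis and holdout reuse. *Advances in Neural Information Processing Systems*, **28** (2015)

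[4] Fan, J., Li, R.: Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, **96**, 1348–1360 (2001)

[5] Fan, J., Xue, L., Zou, H.: Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, **42**, 819–849 (2014)

[6] Friedman, J., Hastie, T., Höfling, H., Tibshirani, R.: Pathwise coordinate optimization. *The Annals of Applied Statistics*, **1**, 302–332 (2007)

[7] Huang, J., Ma, S., Xie, H.: Least absolute deviations estimation for the accelerated failure time model. *Statistica Sinica*, **17**, 1533–1548 (2007)

[8] Kim, S., Basu, S.: A pathwise coordinate descent algorithm for LASSO penalized quantile regression. arXiv:2502.12363 (2025)

[9] Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, **34**, 43–68 (1970)

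[10] Lee, J. D., Panageas, I., Piliouras, G., et al.: First-order methods almost always avoid strict saddle points. *Mathematical Programming*, **176**, 311–337 (2019)

[11] Li, Y., Arce, G. R.: A maximum likelihood approach to least absolute deviation regression. *EURASIP Journal on Applied Signal Processing*, **2004**, 1762–1769 (2004)

[12] Littlestone, N., Warmuth, M.: Relating data compression and learnability. Technical Report, University of California, Santa Cruz, 1986

[13] Loh, P. L., Wainwright, M. J.: Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, **16**, 559–616 (2015)

[14] Luo, Z. Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: A general approach. *Annals of Operations Research*, **46**, 157–178 (1993)

[15] Lyons, T. J., Zheng, W.: A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, **157–158**, 249–271 (1988)

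[16] Naik, Z., Kundu, D.: Coordinate descent algorithm for least absolute deviations regression. arXiv:2603.19336 (2026)

[17] Peng, B., Wang, L.: An iterative coordinate descent algorithm for high-dimensional nonconvex penalized quantile regression. *Journal of Computational and Graphical Statistics*, **24**, 676–694 (2015)

[18] Tan, K. M., Wang, L., Zhou, W. X.: High-dimensional quantile regression: Convolution smoothing and concave regularization. *Journal of the Royal Statistical Society, Series B*, **84**, 205–233 (2022)

[19] Tseng, P.: Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, **109**, 475–494 (2001)

[20] Vershynin, R.: High-Dimensional Probability, Cambridge University Press, Cambridge, 2018

[21] Wang, M. Q., Wu, Y. S., Yang, Q. L.: Adaptive penalized weighted least absolute deviations estimation for the accelerated failure time model. *Acta Mathematica Sinica, English Series*, **36**, 812–828 (2020)

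[22] Wu, T. T., Lange, K.: Coordinate descent algorithms for lasso penalized regression. *The Annals of Applied Statistics*, **2**, 224–244 (2008)

[23] Yi, C., Huang, J.: Semismooth Newton coordinate descent algorithm for elastic-net penalized Huber loss regression and quantile regression. *Journal of Computational and Graphical Statistics*, **26**, 547–557 (2017)

[24] Zhang, C. H.: Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, **38**, 894–942 (2010)

## Appendix

Throughout, $n$ is large, $c$ denotes positive constants that may change from line to line, and $x\lesssim y$ means $x\le cy$. Condition (C5) gives $d\le u\le n$. We use the standard net and sub-Gaussian bounds in [20, Chapters 2–5]. The matrix with rows $X_i^\top$, $i\in I$, is denoted by $\mathbf X_I$, and its $j$th column by $\mathbf X_{Ij}$.

By (C2), $f\le K$. If $F_\varepsilon$ is the conditional distribution function of the error, then
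$$\nabla L(\beta_0+h)=E[X\{2F_\varepsilon(h^\top X|X)-1\}].$$
Thus $\nabla L(\beta_0)=0$ and $\nabla L$ is $2K^2$-Lipschitz. Also, $L$ is $\mu$-strongly convex on $\mathcal B$ for some $\mu>0$. Indeed, for $\|h\|,\|h'\|\le R$ and a sufficiently large constant $M$,
$$(h-h')^\top\{\nabla L(\beta_0+h)-\nabla L(\beta_0+h')\}\ge2f_ME\big[\{(h-h')^\top X\}^2;\ |h^\top X|\vee|h'^\top X|\le M\big]\ge\mu\|h-h'\|^2.$$

Put $W_i=\delta_i/\bar G(T_i)$ if $\bar G(T_i)\ge1/B$, and $W_i=1$ otherwise. Then $0\le W_i\le B$ and $E(W_i|X_i,T_i)=1$.

**Lemma A.1** $\|nw-W\|=O_P(B\sqrt{\log n})$.

*Proof* By (C3), we may assume that $\bar G(T_i)\ge1/B$ for all $i$. For an uncensored observation,
$$nw_{(i)}=\prod_{l<i}\{1-1/(n-l+1)\}^{-(1-\delta_{(l)})}.$$
Let $N(t)$ be the Nelson–Aalen estimator of the cumulative censoring hazard minus its compensator $-\log\bar G(t\wedge Y_{(n)})$. It is a local martingale [1, Section IV.1]. Its quadratic variation at the stopping time $Y_{(i)}$ is at most $\sum_{k\ge n-i+1}k^{-2}\le2/(n-i+1)$. Hence $\sum_iN(Y_{(i)})^2=O_P(\log n)$, and $\sup|N|=O_P(1)$ by Doob's inequality. Taking logarithms in the product gives
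$$|\log\{nw_{(i)}\bar G(Y_{(i)})\}-N(Y_{(i)})|\le1/(n-i+1).$$
Therefore $\sum_{i:\delta_i=1}(nw_i/W_i-1)^2=O_P(\log n)$. □

Let $\Omega_n$ be the event on which some observation is uncensored and the following hold:

- $\|nw-W\|\le B\log n$;
- $n^{-3}\le|X_{ij}|\le c\sqrt{\log n}$ and $\|X_i\|\le c\sqrt{d+\log n}$ for all $i,j$;
- $\|\mathbf X_I\|\le c\sqrt{d\log n}$ whenever $|I|\le4d$;
- all square submatrices of the design are nonsingular, and at most $d$ residuals vanish at any point.

Lemma A.1, union bounds and the existence of a joint density for $(X,T)$ give $\Pr(\Omega_n)\to1$. On $\Omega_n$, if $|I|\le4d$ and $|g_i|\le2$, then
$$\|nw_I\|\lesssim B\sqrt u,\qquad\Big\|\sum_{i\in I}w_ig_iX_i\Big\|\lesssim Bu/n.\tag{A.1}$$

**Lemma A.2** *Let $D_i=D(X_i,T_i)\in\mathbb R^d$ satisfy $E|v^\top D_i|^k\le p(\kappa\sqrt k)^k$ for all unit vectors $v$ and integers $k\ge1$. Fix a set $I$ of rows. With probability at least $1-e^{-u}$, simultaneously for all $\omega\in\mathbb R^I$ with $\|\omega-W_I\|\le B\log n$,*
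$$\Big\|\sum_{i\in I}(\omega_iD_i-ED_i)\Big\|\lesssim B\kappa(\sqrt{npu}+u).$$

*Proof* We use Bernstein's inequality [2, Theorem 2.10]. If independent variables satisfy $\sum_iE|Z_i|^k\le k!\,V\tau^{k-2}/2$ for $k\ge2$, their centered sum exceeds $\sqrt{2Vx}+\tau x$ with probability at most $e^{-x}$. Apply this with $x=4u$ to $W_iv^\top D_i$ and to $(v^\top D_i)^2$, for $v$ in a $1/2$-net of the sphere with at most $5^d$ points. The first application proves the claim for $\omega=W_I$. The second bounds the norm of the matrix with rows $D_i^\top$ by $c\kappa\sqrt{np+u}$. Multiplying this by $B\log n\le B\sqrt u$ handles $\omega-W_I$. □

The next lemma is the dyadic argument for triangular truncation (compare [9]), applied to a nonlinear map.

**Lemma A.3** *If $G:\mathbb R^d\to\mathbb R^d$ is $M$-Lipschitz, then*
$$\|(G_j(b')-G_j(b^j))_{j\le d}\|\le M\lceil\log_2d\rceil\,\|b'-b\|.$$

*Proof* Put $k=\lceil\log_2d\rceil$, and put $b^j=b'$ for $d<j\le2^k$. Each integer interval $(j,2^k]$ is a disjoint union of dyadic intervals, with at most one of each length $1,2,\dots,2^{k-1}$. Telescope $G_j(b')-G_j(b^j)$ along these intervals. The contributions of the intervals $(l,l']$ of one length form a vector of squared norm at most
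$$\sum_{(l,l']}\|G(b^{l'})-G(b^l)\|^2\le M^2\|b'-b\|^2.$$
Add the $k$ vectors. □

Let $\mathcal U$ be the strictly upper triangular part of $\Sigma=\mathrm{Cov}(X)$. Lemma A.3 with $G(b)=\Sigma b$ gives $\|\mathcal U\|\lesssim\log n$. Split each row as
$$X_i=X_i^++X_i^-,\qquad X_i^+=\mathcal U\Sigma^{-1}X_i,\qquad X_i^-=(\Sigma-\mathcal U)\Sigma^{-1}X_i.$$
The use of one forward and one backward martingale below is modeled on the decomposition of Lyons and Zheng [15].

**Lemma A.4** *Fix a set $P$ of rows and unit vectors $z\in\mathbb R^P$ and $v\in\mathbb R^d$. Let $|g_{ij}|\le1$ and $F^\pm=\sum_{i\in P}\sum_jz_iv_jX_{ij}^\pm g_{ij}$. If each $g_{ij}$ is a function of columns $1,\dots,j$ of $\mathbf X_P$, then $Ee^{tF^+}\le\exp(ct^2\log^2n)$ for all $t$. The same bound holds for $F^-$ if each $g_{ij}$ is a function of columns $j+1,\dots,d$.*

*Proof* Suppose that $X$ is Gaussian. Since $\mathrm{Cov}(X_i^+,X_i)=\mathcal U$, the variable $X^+_{ij}$ is uncorrelated with $X_{i1},\dots,X_{ij}$. Let $Z_{i1},\dots,Z_{id}$ be the Gram–Schmidt orthonormalization of $X_{i1},\dots,X_{id}$. Then $X_i^+=HZ_i$, where $H_{jk}=0$ for $k\le j$ and $\|H\|\le\sqrt K\|\mathcal U\|\lesssim\log n$. Thus
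$$F^+=\sum_k\sum_{i\in P}Z_{ik}\Big(z_i\sum_{j<k}H_{jk}v_jg_{ij}\Big).$$
The coefficient of $Z_{ik}$ depends only on the columns before the $k$th. The sum of the squares of all coefficients is
$$\sum_iz_i^2\|H^\top(v_jg_{ij})_j\|^2\le\|H\|^2.$$
The exponential supermartingale gives the claim.

Similarly, $X^-_{ij}$ is uncorrelated with $X_{i,j+1},\dots,X_{id}$. Orthonormalizing in reverse order gives $X_i^-=H'Z_i'$, with $H'_{jk}=0$ for $k>j$ and $\|H'\|\lesssim\log n$. The coefficient of $Z'_{ik}$ in $F^-$ depends only on the columns after the $k$th, so the same argument applies in reverse time.

For independent coordinates, $X_i^+=0$, and the reverse argument applies with $Z_i'=X_i$. □

**Lemma A.5** *With probability tending to one, for all $b,b'\in\mathcal B$, $\psi\in\partial L_n(b)$ and $\psi'\in\partial L_n(b')$,*
$$\|\psi-\psi'-\nabla L(b)+\nabla L(b')\|^2\le\eta(\|b-b'\|+\eta),\qquad\|\psi-\nabla L(b)\|\lesssim\sqrt\eta.$$

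*Proof* Take an $n^{-4}$-net of $\mathcal B$ with at most $n^{5d}$ points. For two net points, the conditional probability given $X_i$ that their residuals differ in sign is at most $K|X_i^\top(b-b')|$. So Lemma A.2 applies to $X_i\{\mathrm{sgn}\,r_i(b)-\mathrm{sgn}\,r_i(b')\}$ with $p=\|b-b'\|$ and $\kappa=c$. It also applies to $X_i\,\mathrm{sgn}\,r_i(b)$ with $p=1$. A union bound over pairs is allowed because $d\log n=o(u)$.

The probability that some net point has at least $4d$ residuals in $[-n^{-3},n^{-3}]$ is at most $n^{5d}(2Kn^{-2})^{4d}\to0$. Otherwise, on $\Omega_n$, any subgradient at a point of $\mathcal B$ differs from $\Psi$ at the nearest net point in at most $4d$ summands. By (A.1), the difference is $O(Bu/n)$. Both bounds follow from the definition of $\eta$. □

*Localization.* Assume (C4). Convexity, together with strong convexity on the unit ball, gives $L(\beta_0+h)\ge c_0\|h\|$ for $\|h\|\ge1$. Also $L(b^{(0)})\le K^4$. Choose $R>K+1$ with $c_0(R-1)>K^4+K+2$. By Lemma A.5, $L_n(b)-L_n(\beta_0)-L(b)\to0$ uniformly on $\mathcal B$. Hence the convex set
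$$\{b:Q_n(b)\le Q_n(b^{(0)})+1\}\tag{A.2}$$
misses the sphere of radius $R-1$ about $\beta_0$, and so lies inside it. It contains $\hat\beta$.

Choose $\hat\psi\in\partial L_n(\hat\beta)$ satisfying the optimality condition for $Q_n$. Put
$$\hat e=\hat\psi-\nabla L(\hat\beta),\qquad\tilde Q(b)=L(b)+\hat e^\top b+\sum_j\ell_j|b_j|,\qquad\Delta(b)=\tilde Q(b)-\tilde Q(\hat\beta).$$
Then $\hat\beta$ minimizes $\tilde Q$. Let $b\in\mathcal B$ and $x=\|b-\hat\beta\|$. Integrating Lemma A.5 along the segment from $\hat\beta$ to $b$ gives
$$|Q_n(b)-Q_n(\hat\beta)-\Delta(b)|\le x\sqrt{\eta(x+\eta)}\le\mu x^2/4+c\eta^2.$$
Consequently,
$$\Delta(b)\ge\tfrac\mu2x^2,\qquad\tfrac12\Delta(b)-c\eta^2\le Q_n(b)-Q_n(\hat\beta)\le\tfrac32\Delta(b)+c\eta^2.\tag{A.3}$$

*Proof of Theorem 3.1* Let $Z$ be the set of rows with $r_i(b)=0$. The point $b$ is a stalling point exactly when there are $q_j\in\partial|b_j|$ such that
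$$|\Psi_j(b)+\ell_jq_j|\le\sum_{i\in Z}w_i|X_{ij}|,\qquad j=1,\dots,d.\tag{A.4}$$

(1) By (A.4), on $\Omega_n$ the function $Q_n$ has a subgradient at $b$ of norm at most
$$\sum_{i\in Z}w_i\|X_i\|\le\sigma_n:=c(Bd^{3/2}/n+\eta).$$
Let $\bar b$ be the point of the segment from $\hat\beta$ to $b$ at distance $x=\min(1,\|b-\hat\beta\|)$ from $\hat\beta$. Convexity gives $Q_n(\bar b)-Q_n(\hat\beta)\le\sigma_nx$. By (A.3), $x\lesssim\sigma_n\to0$, which proves the claim.

(2) By translation, we may take $\beta_0=0$. Put $\theta_n=\min(1,d^{3/2}/n)$ and note that $\eta=o(\theta_n)$. A Gaussian integration gives
$$\nabla L(b)=\sqrt{2/\pi}\,\chi(\|b\|)\,b/\|b\|.$$
The Hessian $2E\{f(b^\top X)XX^\top\}$ tends to $2f(0)I_d$ as $b\to0$, uniformly in $d$. Moreover, $\sqrt{2/\pi}\chi(x)\sim2f(0)x$ as $x\to0$, and $\hat\beta\to0$ by Lemma A.5. Using the Hessian for $b$ near zero and the Lipschitz property elsewhere, we obtain
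$$\|\nabla L(b)-\nabla L(\hat\beta)\|=\{1+o_P(1)\}\sqrt{2/\pi}\,\chi(\|b-\hat\beta\|)$$
uniformly on $\mathcal B$. Now $0\in\partial L_n(\hat\beta)$, $\sqrt{\eta(x+\eta)}=o(x+\theta_n)$, and $\chi(x)\ge cx$ on bounded sets. Lemma A.5 therefore gives, uniformly in $b\in\mathcal B$ and $\psi\in\partial L_n(b)$,
$$\|\psi\|=\{1+o_P(1)\}\sqrt{2/\pi}\,\chi(\|b-\hat\beta\|)+o_P(\theta_n).\tag{A.5}$$
For $\|b\|\ge R$, monotonicity of subgradients along rays gives
$$\psi^\top b/\|b\|\ge\sqrt{2/\pi}\,\chi(R)-o_P(1).\tag{A.6}$$

We first prove the upper bound. The matrix with entries $|X_{ij}|-\sqrt{2/\pi}$ satisfies the submatrix norm bound in $\Omega_n$ with probability tending to one. Thus (A.4) gives, at every stalling point,
$$n\|\Psi(b)\|\le\sqrt{2/\pi}\,d^{3/2}+cd\sqrt{\log n}.$$
Pass to a subsequence along which $\theta_n\to\theta$. If $\theta=1$, the upper bound follows from $\chi\le1$. If $\theta<1$, take $R$ with $\chi(R)>\theta$. By (A.6), all stalling points lie in $\mathcal B$, and (A.5) gives $\chi(\rho_n)\le\{1+o_P(1)\}\theta_n$.

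For the lower bound, fix $\tau\in(0,1)$. Let $v=\nu\mathbf 1$, with $\nu>0$, have norm $\tau\sqrt{2/\pi}\,\theta_n$, so that $n\nu\le\tau\sqrt{2/\pi}\,d$. Take $R$ with $\chi(R)>\tau$. By (A.6), the minimizers of $L_n(b)-v^\top b$ form a nonempty polytope in $\mathcal B$. By (A.5), each satisfies $\chi(\|b-\hat\beta\|)=\{\tau+o_P(1)\}\theta_n$. It suffices to show that one of them is a stalling point with probability tending to one.

Let $b_v$ be a vertex of this polytope. Its set $Z$ has $d$ elements, and $\Psi(b_v)=v+n^{-1}\mathbf X_Z^\top g$ for some $g\in[-1,1]^Z$. Let $O$ be an independent, uniformly distributed orthogonal matrix fixing $\mathbf 1$. The sample $(OX_i,\varepsilon_i)_i$ has the same law as the original one, and $Ob_v$ minimizes its tilted criterion. By (A.4), $Ob_v$ is a stalling point for that sample if
$$\Gamma(O^\top\mathbf e_j)\ge n\nu\ \text{ for all }j,\qquad\text{where }\ \Gamma(z)=\|\mathbf X_Zz\|_1-|g^\top\mathbf X_Zz|\tag{A.7}$$
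and $\mathbf e_j$ is the $j$th coordinate vector.

Condition on the original sample. We have $O^\top\mathbf e_j=\mathbf 1/d+\sqrt{1-1/d}\,V$, with $V$ uniform on the unit sphere of $\mathbf 1^\perp$. On $\Omega_n$, the function $\Gamma$ is $cd\sqrt{\log n}$-Lipschitz, so $\Gamma(O^\top\mathbf e_j)=\Gamma(V)+o(d)$.

With probability tending to one, the projections of all rows on $\mathbf 1^\perp$ have norm $\{1+o(1)\}\sqrt d$. Then
$$E_V\|\mathbf X_ZV\|_1=\{1+o(1)\}\sqrt{2/\pi}\,d,\qquad E_V|g^\top\mathbf X_ZV|\lesssim\sqrt{d\log n}.$$
An $M$-Lipschitz function of $V$ deviates from its mean by more than $x$ with probability at most $2\exp(-cdx^2/M^2)$. Hence (A.7) fails with probability at most $2d\exp(-cd/\log n)\to0$. Letting $\tau\uparrow1$ completes the proof. □

*Proof of Lemma 3.2* We describe a sweep by a short list of rows, as in sample compression [12]. We then use the density bound to treat its endpoints as nonrandom, as in the max-information argument of [3].

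*Step 1. Two descriptions of a sweep.* Each update ends at a kink. Define its pivot $i_j$ as the first row with $r_{i_j}(b^j)=0$. If there is none, then $b_j'=0$, and we put $i_j=0$. Fix a sequence $\mathbf i=(i_1,\dots,i_d)$ and let $P$ be the set of its nonzero entries.

The *forward description* consists of $\mathbf i$ and $y=(b_2,\dots,b_d)$. Put $x^+=r_P(\beta_{01},b_2,\dots,b_d)$. Then
$$r_P(b^j)=x^++(\beta_{01}-b_1')\mathbf X_{P1}+\sum_{1<l\le j}(b_l-b_l')\mathbf X_{Pl}.$$
The pivot equations determine $b_1',b_2',\dots$ successively. Thus, for fixed $(y,\mathbf i)$, the vector $r_P(b^j)$ is a function of $x^+$ and columns $1,\dots,j$ of $\mathbf X_P$.

The *backward description* consists of $\mathbf i$ and $y'\in\mathbb R^{d-1}$, where $y_j'=b_j'$ if $i_j\ne0$, and $y_j'=b_{j+1}$ if $i_j=0$. It specifies $b_1',\dots,b'_{d-1}$. Put $x^-=r_P(b_1',\dots,b'_{d-1},\beta_{0d})$. For $j<d$,
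$$r_P(b^j)=x^-+(\beta_{0d}-b_d)\mathbf X_{Pd}+\sum_{j<l<d}(b_l'-b_l)\mathbf X_{Pl}.$$
As $j$ decreases from $d-1$, the only new unknown is $b_{j+1}$. It is either given by $y'_j$ or determined by $r_{i_j}(b^j)=0$. Thus, for fixed $(y',\mathbf i)$, the vector $r_P(b^j)$ is a function of $x^-$ and columns $j+1,\dots,d$ of $\mathbf X_P$.

For a fixed sample and fixed $\mathbf i$, the map $y\mapsto y'$ is affine. It is obtained by replacing the variable $b_{j+1}$ by $y_j'$, for $j=1,\dots,d-1$ in turn. Each replacement has Jacobian $1$ or $-X_{i_j,j+1}/X_{i_j,j}$. On $\Omega_n$, the total Jacobian therefore has modulus at least $n^{-4d}$.

We record two consequences for later use. Both hold on $\Omega_n$ when $y$ has a conditional density.

(a) Almost surely, at most one residual vanishes at $b^j$ for each $j<d$. Indeed, the variables $(y_1',\dots,y'_{j-1},b_{j+1},\dots,b_d)$ have a density. Every residual at $b^j$ other than the pivot is an affine function of them with a nonzero coefficient of $b_{j+1}$, because the minors of orders one and two are nonzero.

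(b) Without a penalty, all pivots are nonzero. One more replacement, of $b_1'$ by $b_d'$, has Jacobian $-X_{i_d,1}/X_{i_d,d}$. Summing over $\mathbf i$ shows that the conditional density of $(b_2',\dots,b_d')$ is at most $n^{5d}$ times the bound for that of $y$.

*Step 2. Rows outside $P$.* Put $g_{ij}=\mathrm{sgn}\,r_i(b^j)$ and $D_i=(X_{ij}(g_{ij}-g_{id}))_{j\le d}$. The left side of (3.1) equals $\|\sum_iw_iD_i-\bar D\|^2$, where $\bar D$ is the mean of the corresponding vector for an independent row, with the path held fixed.

Fix $(y,\mathbf i)$ and condition on the rows in $P$. The forward equations then fix $b^1,\dots,b^d$, while the other rows remain independent and identically distributed. Put $t_l=b_l'-b_l$, and for $i\notin P$ let
$$M_i=2\max_j\Big|\sum_{1<l\le j}t_lX_{il}\Big|.$$
We have $D_i=0$ unless both $|r_i(b^1)|$ and $|r_i(b^d)|$ are at most $M_i$. A union bound over $j$ gives
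$$\int\Pr(M_i\ge|x|)^{1/2}dx\lesssim p:=\|b^d-b^1\|\sqrt{\log n}.$$

For a unit vector $v$, write
$$v^\top D_i=F^++F^--g_{id}\,v^\top X_i,\qquad F^\pm=\sum_jv_jX_{ij}^\pm g_{ij}.$$
If $r_i(b^1)$ is replaced by a constant $x$, then $g_{ij}$ depends only on $X_{i1},\dots,X_{ij}$. Lemma A.4 applies to the resulting variable $F^+(x)$. Since $r_i(b^1)$ has conditional density at most $K$ given $X_i$, the Cauchy–Schwarz inequality gives
$$E[|F^+|^k;D_i\ne0]\le K\int\{E|F^+(x)|^{2k}\}^{1/2}\Pr(M_i\ge|x|)^{1/2}dx\le p\,(c\sqrt k\log n)^k.$$
Replacing $r_i(b^d)$ by a constant gives the same bound for $F^-$ and for $g_{id}v^\top X_i$.

So Lemma A.2 applies with $\kappa=c\log n$. Outside an event $E_1(y,\mathbf i)$ of probability at most $e^{-u}$, we have on $\Omega_n$
$$\Big\|\sum_{i\notin P}(nw_iD_i-\bar D)\Big\|\lesssim B\log n\,(\sqrt{npu}+u).\tag{A.8}$$

*Step 3. Rows in $P$.* Let $\mathbf M^\pm=(X_{ij}^\pm g_{ij})_{i\in P,\,j<d}$. Fix $(y,\mathbf i)$ and replace $x^+$ by a constant vector. By Step 1, Lemma A.4 applies to $z^\top\mathbf M^+v$. Taking $1/4$-nets for $z$ and $v$ gives
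$$\Pr(\|\mathbf M^+\|>c\sqrt u\log n)\le e^{-u}.$$
The actual $x^+$ has conditional density at most $K^{|P|}$ given $\mathbf X_P$. Integrating over $[-n,n]^P$ shows that
$$E_2(y,\mathbf i)=\{\|\mathbf M^+\|>c\sqrt u\log n,\ \|x^+\|_\infty\le n\}$$
has probability at most $(2Kn)^de^{-u}$. For fixed $(y',\mathbf i)$, the backward description gives the same bound for the event $E_3(y',\mathbf i)$ defined with $\mathbf M^-$ and $x^-$.

If $\Omega_n$ occurs and the sweep stays in $\mathcal B$, then $\|x^\pm\|_\infty\le2R\max_i\|X_i\|\le n$, because each row in $P$ has a zero residual somewhere along the sweep. Outside $E_2\cup E_3$, the matrix with rows $D_i^\top$, $i\in P$, whose last column is zero, then has norm at most
$$\|\mathbf M^+\|+\|\mathbf M^-\|+\|\mathbf X_P\|\lesssim\sqrt u\log n.$$
Also $|P|\,\|\bar D\|\lesssim dp\log n\lesssim u$. By (A.1),
$$\Big\|\sum_{i\in P}(nw_iD_i-\bar D)\Big\|\lesssim Bu\log n.\tag{A.9}$$
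For large $n$, (A.8) and (A.9) imply (3.1).

*Step 4. The actual sweep.* There are at most $(n+1)^d$ pivot sequences. For each of them, if the sweep stays in $\mathcal B$, then $y$ and $y'$ lie in nonrandom cubes of side $2R$. On $\Omega_n$, their conditional laws, restricted to this pivot sequence, have densities at most $n^{4d}e^{u/2}$ by Step 1.

By Fubini's theorem, the probability that $\Omega_n$ occurs, the sweep stays in $\mathcal B$, and one of $E_1,E_2,E_3$ occurs at the actual $(y,y',\mathbf i)$ is at most
$$3(n+1)^d(2R)^{d-1}n^{4d}e^{u/2}(2Kn)^de^{-u}\le e^{-u/3}.\qquad\square$$

*Proof of Theorem 3.3* We first treat cases (2) and (3). A perturbed point has conditional density at most $n^{Ad}$, and so do its last $d-1$ coordinates. In case (2), consequence (b) above bounds the relevant density at the start of each of the first $m_n$ sweeps by $n^{(A+5m_n)d}\le e^{u/2}$.

Coordinate updates do not increase $Q_n$, and all perturbations together increase it by less than one. Thus every visited point lies in the set (A.2), and hence in $\mathcal B$. By Lemma 3.2, with probability tending to one, (3.1) holds for all of the first $m_n$ sweeps.

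We now show that each such sweep is an inexact sweep for $\tilde Q$, and then use an error bound argument of the type in Luo and Tseng [14]. Optimality of the $j$th update gives $q_j\in\partial|b_j'|$ such that $\Psi_j(b^j)+\ell_jq_j$ satisfies the $j$th inequality in (A.4). By consequence (a), the right side of that inequality has at most one term for $j<d$. It has at most $d$ terms for $j=d$. Each term is $O(B\log^{3/2}n/n)$, so
$$\|(\Psi_j(b^j)+\ell_jq_j)_j\|\le\eta.$$

Put $\zeta_j=\partial_jL(b^j)+\hat e_j+\ell_jq_j$. This is a subgradient of $\tilde Q$ at $b^j$ along the $j$th axis, and
$$\zeta_j=\{\hat e_j-e_j(b')\}+\{e_j(b')-e_j(b^j)\}+\{\Psi_j(b^j)+\ell_jq_j\}.$$
Write $t=b'-b$, $\Delta=\Delta(b)$ and $\Delta'=\Delta(b')$. Lemma A.5, (3.1) and (A.3) give
$$\|\zeta\|^2\lesssim\eta(\|b'-\hat\beta\|+\|t\|+\eta)\lesssim\eta(\sqrt\Delta+\sqrt{\Delta'}+\eta).\tag{A.10}$$

Strong convexity gives $\tilde Q(b^{j-1})-\tilde Q(b^j)\ge\mu t_j^2/2-\zeta_jt_j$. Summing over $j$ yields
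$$\mu\|t\|^2/4\le\Delta-\Delta'+\|\zeta\|^2/\mu.\tag{A.11}$$
The vector with entries $\zeta_j+\partial_jL(b')-\partial_jL(b^j)$ belongs to $\partial\tilde Q(b')$. By Lemma A.3 and strong convexity,
$$\Delta'\lesssim\|\zeta\|^2+\|t\|^2\log^2n.\tag{A.12}$$

Combining (A.10)–(A.12), with $\Lambda=c\log^2n$, gives
$$\Delta'\le\Lambda(\Delta-\Delta')+c\Lambda\|\zeta\|^2\le\Lambda(\Delta-\Delta')+\tfrac14(\Delta+\Delta')+c\Lambda^2\eta^2.$$
Equivalently,
$$(\Lambda+\tfrac34)\Delta'\le(\Lambda+\tfrac14)\Delta+c\Lambda^2\eta^2.$$

A perturbation changes $\Delta$ by $O(dn^{-A})\le\eta^2$, and $\Delta(b^{(0)})$ is bounded by (C4). Iteration gives
$$\Delta(b^{(m_n)})\lesssim e^{-cm_n/\Lambda}+\Lambda^2\eta^2\lesssim\alpha_n^2.$$
By (A.3), $Q_n(b^{(m_n)})-Q_n(\hat\beta)\lesssim\alpha_n^2$. Later sweeps do not increase this gap, and (A.3) converts it into the asserted bound on the distance. This holds for all minimizers $\hat\beta$ simultaneously.

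For case (1), let $U$ be a perturbation vector, and consider the modified sample $(X_i,T_i+U^\top X_i,C_i)_i$. By (C2), its law is within total variation distance $nK\,E|U^\top X|\to0$ of the original law. Each $T_i$ has density at most $K$ and moves by $O(n^{-4}d\sqrt{\log n})$ on $\Omega_n$. Hence the order of all the $T_i$ and $C_i$, and with it the Kaplan–Meier weights, is unchanged with probability tending to one.

On this event the modified criterion is $L_n(\,\cdot-U)$. Its iterates from $b^{(0)}$ and its minimizers are the translates by $U$ of the original iterates from $b^{(0)}-U$ and the original minimizers. Case (2) therefore gives the conclusion for the modified sample. The total variation bound transfers it to the original sample. □

*Proof of Theorem 3.4* Here $\eta$ is defined with $s$ in place of $d$. With probability tending to one, $\ell_j=0$ on $S$, $\ell_j\ge\lambda/2$ off $S$, and the start has support $S$. Consider first the algorithm restricted to $S$. Theorem 3.3(2) gives the asserted accuracy for it.

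Lemma A.5 and strong convexity give $\|\hat\beta^{\,o}-\beta_0\|\lesssim\sqrt\eta$. In the restricted problem, $\Delta(b)\le K^2\|b-\hat\beta^{\,o}\|^2$. Since $L_n$ never increases along the iteration, (A.3) shows that $\|b-\beta_0\|=o_P(\lambda)$ uniformly over all visited points. In particular, no active coordinate vanishes. By Lemma A.5, also $\|\Psi_S(b)\|=o_P(\lambda)$ at these points.

For $j\notin S$,
$$\Psi_j(b)=\vartheta_j^\top\Psi_S(b)-\sum_iw_i\xi_{ij}\,\mathrm{sgn}\,r_i(b).$$
As $b$ ranges over vectors supported on $S$, the residuals have at most $(2n+1)^s$ sign vectors. These vectors and $w$ are determined by the active covariates and the failure and censoring times, and $\|w\|\le2B/\sqrt n$ on $\Omega_n$. A conditional sub-Gaussian union bound shows that, uniformly over these sign vectors $g$ and over $j\notin S$,
$$\Big|\sum_iw_i\xi_{ij}g_i\Big|\lesssim B\sqrt{(s\log n+\log d)/n}=o(\lambda).\tag{A.13}$$
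Thus $|\Psi_j(b)|<\ell_j$ at every visited point, so zero is the unique minimizer in each inactive coordinate. By induction, the full and restricted algorithms coincide. This proves (1) and (2).

Finally, choose $g_i\in\partial|r_i(\hat\beta^{\,o})|$ with $\sum_iw_ig_iX_{iS}=0$. The rows with zero residuals are linearly independent, so $g$ is a convex combination of sign vectors attained near $\hat\beta^{\,o}$. By (A.13), $|\sum_iw_ig_iX_{ij}|<\ell_j$ for all $j\notin S$. Hence $0\in\partial Q_n(\hat\beta^{\,o})$. □
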